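# Multiprocessor Scheduling within a Subpolynomial Factor of the Best Tiling: Bounded Out-Degree, Extra Cache and Recomputation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the MBSP problem of Papp, Böhnlein and Yzelman: scheduling a weighted computational DAG on $P$ processors with private caches of size $r$, where computation, I/O and synchronization all have a cost. They showed that optimizing parallelization and memory management separately can lose a linear factor. We give a holistic scheduler with a worst-case guarantee.

Our benchmark is the best *tiling* of the DAG, i.e. the best acyclic partition into parts that can each be computed within one cache. For $n$-node DAGs of bounded out-degree, with arbitrary weights and any $P$, we find in expected polynomial time a schedule that is within a factor $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$ of this benchmark. The schedule recomputes some nodes and uses caches of size $n^{o(1)}r$. If the benchmark must follow a given order inside its tiles, then caches of size $(1+o(1))r$ suffice.

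The guarantee also holds against every recomputation-free MBSP schedule that empties its caches in each superstep, or whose average superstep lasts at least an $n^{-o(1)}$ fraction of the time needed to fill a cache.

## 1 Introduction

A parallel execution of a computational DAG has to meet several demands at once. It must keep the processors busy, move little data, synchronize rarely, and fit its working sets into small caches. These demands conflict: an order that reuses cached values well can serialize the computation, while an order that exposes parallelism can overflow the caches.

Papp, Böhnlein and Yzelman [16] combined these aspects in the MBSP scheduling problem. They proved that first parallelizing and then managing the caches can be a factor $\Theta(n)$ away from the optimum, and concluded that any guarantee requires a holistic method. Their own holistic method is an integer program, extended to larger DAGs by a divide-and-conquer heuristic. It leaves open whether an efficient holistic algorithm can have a good guarantee.

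We answer this with respect to tiled executions, the kind produced by loop tiling and operator fusion. A tile loads its inputs, computes within the cache, and saves its outputs. The value of a tiling is the larger of its total cost per processor and the cost of its critical path.

Let $\Delta$ be the maximum out-degree, and let $\Lambda=2^{O(\sqrt{\log n\log\log n})}$. Our main theorem gives a schedule that uses caches of size $\Lambda r$ and costs at most $\Delta\Lambda$ times the value of the best tiling for cache size $r$. The algorithm chooses the grouping of the nodes, their order, the processors, the barriers and all cache operations. As a consequence, its cost is at most
$$\Delta\Lambda\cdot\big(\mathrm{cost}(S)+2grm\big)$$
for every recomputation-free schedule $S$ with $m$ supersteps, where $g$ is the cost of moving one unit of data. To our knowledge, this is the first subpolynomial guarantee on bounded-degree DAGs that accounts for data volume, cache capacity and the critical path on an unrestricted number of processors.

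The result does not approximate the unrestricted MBSP optimum. Our schedules recompute nodes while the benchmark does not, and the term $2grm$ is significant for schedules that keep data cached over many short supersteps. The algorithm is polynomial, but far from practical.

#### Paper organization

Section 2 reviews earlier work, and Section 3 defines schedules and tilings. Section 4 states the main theorem and compares it with the two-stage approach. Section 5 presents the algorithm as five lemmas and derives the theorem from them. Appendix A contains the proofs of all lemmas.

## 2 Related Work

MBSP extends the red-blue pebble game of Hong and Kung [7]. Its unit-weight case, multiprocessor red-blue pebbling, is APX-hard, and greedy scheduling approximates it within $O(g\Delta_{in})$, where $\Delta_{in}$ is the maximum in-degree [2]. BSP scheduling without a memory bound is also APX-hard, and using a single processor gives ratio $P$ [15]. These ratios need no extra cache and refer to the unrestricted optimum, but both can be polynomial in $n$. Recent work on replication adds hardness results and heuristics [17].

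The closest result on the memory side is due to Carpenter, Rastello, Sadayappan and Sidiropoulos [4]. For one processor and bounded out-degree, they approximate the recomputation-free I/O cost within $O(\log^{3/2}n)$, using $O(\log^{3/2}n)$ times more cache. Their factors are better than ours, but their problem has no critical path.

The closest result on the parallel side is due to Davies, Kulkarni, Rothvoss, Tarnawski and Zhang [6], who give a polylogarithmic approximation for scheduling with a fixed communication delay; see also [13, 14]. That model has neither data volumes nor caches. We take two ideas from [6]: extracting a metric from a Sherali–Adams relaxation [19], and using random partitions [3] to keep a node together with its recent ancestors. Their single slicing of LP time can cut far more data than the LP pays for. We therefore recurse over time scales and measure time relative to a different node in each subproblem. Hierarchies have been combined with recursion over time before, in a different way [11].

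Partitioning a program into atomic tasks goes back at least to Sarkar [18] and to Irigoin and Triolet [8]. When total work is ignored and replication is free, depth under an input bound can be minimized exactly [5]. Controlling cut size and depth together is less well understood: for deleting edges to destroy all paths of length $k$, the recent ratio in [9] is linear in $k$.

We also use three familiar devices: overlapping tiles [10], recomputation between stored separators [12], and a midpoint recursion from precedence-constrained strip packing [1].

## 3 Model definition

The input is a DAG $G=(V,E)$ on $n$ nodes, with compute weights $\omega$ and memory weights $\mu$, and parameters $P,r\ge1$ and $g,L\ge0$. All numbers are nonnegative integers. Let $U$ be the set of non-source nodes and $E_U$ the set of edges inside $U$. We write $u\prec v$ if there is a nonempty directed path from $u$ to $v$.

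We assume that there are no isolated nodes. We also assume that each node and its parents have total memory weight at most $r$, since otherwise no schedule exists.

### 3.1 Schedules and their cost

We follow [16]. The sources start in a shared slow memory, the caches start empty, and the sinks must end up in slow memory. A processor can take four kinds of steps:

- *load* a value $v$ from slow memory into its cache, at cost $g\mu(v)$;
- *save* a cached value $v$ to slow memory, at cost $g\mu(v)$;
- *compute* a node $v\in U$ whose parents are all in its cache, at cost $\omega(v)$;
- *delete* a value from its cache, at no cost.

The values in a cache must always have total weight at most the cache size.

A schedule is a sequence of supersteps. Each has a compute phase (which may also contain deletions), a save phase, a delete phase and a load phase, in this order. A phase costs the maximum of its costs over the processors. A superstep costs $L$ plus the costs of its phases, and $\mathrm{cost}(S)$ is the sum over all supersteps. This is the synchronous cost of [16].

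A schedule is *one-shot* if it computes every node of $U$ exactly once.

### 3.2 Tilings

For $T\subseteq U$, let $\mathrm{In}(T)$ be the nodes outside $T$ with a child in $T$. Let $\mathrm{Out}(T)$ be the nodes of $T$ that are sinks or have a child outside $T$.

An ordered set $T$ *fits* if a processor with cache size $r$ can start with $\mathrm{In}(T)$ in its cache, compute each node of $T$ once in the given order, and end with $\mathrm{Out}(T)$ in its cache, using only compute and delete steps. The set $T$ itself may be much larger than the cache.

A *tiling* is a partition of $U$ into ordered sets that fit, such that the quotient graph is acyclic. A tile has cost
$$\mathrm{cost}(T)=\omega(T)+g\,\mu(\mathrm{In}(T))+g\,\mu(\mathrm{Out}(T))+L .$$
Let $W$ be the total cost of the tiles, and $D$ the largest total cost along a path of the quotient graph. The *value* of the tiling is $\max(W/P,D)$.

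We denote the minimum value by $\mathrm{TILE}$. For a topological order $\sigma$ of $U$, we denote by $\mathrm{TILE}_\sigma$ the minimum over tilings in which each tile is ordered by $\sigma$. The order between different tiles remains free.

## 4 The holistic approach

### 4.1 The main theorem

**Theorem 4.1.** *There are a function $\Lambda(n)=2^{O(\sqrt{\log n\log\log n})}$ and a randomized algorithm with expected polynomial running time that does the following on every instance with maximum out-degree $\Delta$.*

1. *It returns a schedule for $P$ processors with cache size $\Lambda r$ and cost at most $\Delta\Lambda\cdot\mathrm{TILE}$.*
2. *Given also a topological order $\sigma$, it returns a schedule for $P$ processors with cache size $(1+o(1))r$ and cost at most $\Delta\Lambda\cdot\mathrm{TILE}_\sigma$.*

*The returned schedules may recompute nodes.*

*Proof sketch.* We solve a linear program that locally resembles a distribution over good tilings. We then split the DAG recursively into overlapping pieces whose nodes are increasingly close in time. Each level shrinks the time scale by a factor $B=n^{o(1)}$ but multiplies the accumulated loss only by $O(\log^2 n)$. The recursion stops when a piece looks like part of one tile.

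Such a piece need not fit in cache. A second recursion evaluates it while storing few values and recomputing the others. Finally, we spread the required saves over copies of the resulting jobs and insert barriers. The full proof is in Section 5 and Appendix A. ∎

**Corollary 4.2.** *Let $S$ be any one-shot schedule with cache size $r$ and $m$ supersteps. The schedule of Theorem 4.1(1) costs at most $\Delta\Lambda(\mathrm{cost}(S)+2grm)$. If every delete phase of $S$ empties all caches, it costs at most $\Delta\Lambda\cdot\mathrm{cost}(S)$.*

*Proof.* Let $T_{p,i}$ be the nodes that processor $p$ computes in superstep $i$. The values $\mathrm{In}(T_{p,i})$ are in its cache when this compute phase starts. The values $\mathrm{Out}(T_{p,i})$ are there when it ends, since they would otherwise be lost. Every edge between two of these sets leads to a later superstep.

The nonempty sets $T_{p,i}$ therefore form a tiling, of value at most $\sum_i\max_p\mathrm{cost}(T_{p,i})$. Inputs and outputs each weigh at most $r$, which gives the first bound. If the caches are always emptied, then $p$ loads all of $\mathrm{In}(T_{p,i})$ in superstep $i-1$ and saves all of $\mathrm{Out}(T_{p,i})$ in superstep $i$. This gives the second bound. ∎

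In particular, $\mathrm{cost}(S)\ge Lm$. If $\Delta\le n^{o(1)}$ and $L\ge gr/n^{o(1)}$, we thus match the best one-shot schedule within $n^{o(1)}$ in both cost and cache size.

### 4.2 Comparison to the two-stage approach

The example in [16] has large degrees and relies on an exact cache size. One might therefore suspect that our assumptions already make the two-stage approach competitive. The next lemma shows that they do not. Here the first stage finds an optimal one-shot schedule with unlimited caches, and the second stage keeps each processor's sequence of compute steps.

**Lemma 4.3.** *For all $k\ge16$ and $g$, there is an instance with $\Theta(k^2)$ nodes, $\Delta=P=r=2$, $L=0$ and $\mathrm{TILE}\le2k^2$, on which the two-stage approach costs $\Omega(gk^2)$ even with cache size $k/8$.*

## 5 An LP-based solution

We only use $n$ as an upper bound on $|V|$, so we may assume that it exceeds any fixed constant. Set
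$$k=\left\lceil\sqrt{\log n/\log\log n}\right\rceil,\qquad B=\lceil n^{1/k}\rceil,\qquad h=k+5,$$
$$\ell=\lceil8\ln(2n)\rceil,\qquad M=7\ell^2,\qquad \varepsilon=B^{-3},\qquad s_j=B^{h-j}\quad(0\le j\le h).$$
Then
$$nB^5\le B^h\le2^knB^5\qquad\text{and}\qquad 12h\,3^h\le B .$$
We write $x\lesssim y$ if $x\le B^{O(1)}\ell^{O(h)}y$. The hidden factor is $2^{O(\sqrt{\log n\log\log n})}$.

To pay for the barriers that I/O will require, we raise the cost of a unit of data to
$$\gamma=g+L/(\varepsilon r).$$
The *price* $\pi(J)$ of a sequence $J$ of steps is its total cost with $\gamma$ in place of $g$. For $v\in U$, let $w(v)$ be the price of loading the source parents of $v$, computing $v$, and saving $v$ if it is a sink. The price of a set $H\subseteq U$ is
$$\pi(H)=w(H)+\sum_{(u,v)\in E_U:\ u\notin H,\ v\in H}\gamma\mu(u).$$

### 5.1 LP representation

A *tile label* is a triple $\tau=(i,a,b)$, with a name $i\in[n]$ and integer start and end times $0\le a<b\le2n$. Its length is $|\tau|=b-a$. The *label* of a node $v\in U$ consists of a tile label $\tau_v=(i_v,a_v,b_v)$ and a rank $z_v\in[n]$.

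A labeling of a set of nodes is *legal* if the ranks are distinct and every pair $u\prec v$ in the set satisfies
$$z_u<z_v\qquad\text{and}\qquad(\tau_u=\tau_v\ \text{ or }\ b_u\le a_v).$$

For each set of at most five nodes, the LP has a probability distribution over its legal labelings. These distributions must agree on common subsets. We apply $\Pr$ and $\mathbb E$ only to expressions that involve at most five nodes, including those in any conditioning.

For an integer $z$, an edge $(u,v)\in E_U$ is *open at $(\tau,z)$* if exactly one endpoint has tile label $\tau$, or if both do and $z_u\le z<z_v$.

Given a target cost $C$, the program $\mathrm{LP}(C)$ has the following constraints.

*Total price:*
$$w(U)+\sum_{(u,v)\in E_U}\gamma\mu(u)\Pr[\tau_u\ne\tau_v]\le PC.\tag{1}$$

*Tile duration.* For each node $c$, conditioned on each possible label of $c$:
$$L+\sum_{v\in U}w(v)\Pr[\tau_v=\tau_c]+\sum_{(u,v)\in E_U}\gamma\mu(u)\Pr[\tau_u\ne\tau_c=\tau_v]\le|\tau_c|\,\frac Cn.\tag{2}$$

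*Cache use.* For all nodes $c,c'$ and integers $z$, conditioned on each possible labeling of $c$ and $c'$:
$$\sum_{u\in U}\mu(u)\max_{v:(u,v)\in E_U}\Pr[(u,v)\text{ is open at }(\tau_c,z)]\le3r.\tag{3}$$
An empty maximum is zero. All $z\notin[n]$ give the same constraint.

*Prescribed order,* used only for Theorem 4.1(2). We regard the sources as coming first in $\sigma$. For all $c,y\in U$, conditioned on each possible label of $c$:
$$\mu(y)\Pr[\tau_y=\tau_c]+\sum_{u<_\sigma y}\mu(u)\max_{v\ge_\sigma y:\ (u,v)\in E}\Pr[\tau_v=\tau_c]\le r.\tag{4}$$

We multiply each constraint by the probability of its condition and introduce a variable for each maximum. This yields a linear program of polynomial size.

**Lemma 5.1.** *$\mathrm{LP}(C)$ is feasible for every $C\ge3\Delta B^3\cdot\mathrm{TILE}$. With (4) included, it is feasible for every $C\ge3\Delta B^3\cdot\mathrm{TILE}_\sigma$.*

### 5.2 Overlapping splits

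Both of our recursions use the following step. The function $\varphi$ acts as a clock: along any directed path, it advances by at least the distance travelled. A *net* is a set of nodes with a nonnegative weight.

**Lemma 5.2.** *Let $H\subseteq U$ have a pseudometric $d$, a function $\varphi:H\to\mathbb R$ and a family of nets. Suppose that $R>0$ and that for all $u,v\in H$:*

- *(i) $d(u,v)\le\varphi(v)-\varphi(u)$ if $u\prec v$;*
- *(ii) $|\varphi(u)-\varphi(v)|\le3R$ if $d(u,v)\le R$;*
- *(iii) $|\varphi(u)-\varphi(v)|\le6BR$.*

*In expected polynomial time, we can find subsets of $H$ called pieces, a slot in $[13B\ell]$ for each piece, and a set $F$ of nets, with the following properties.*

- *(a) Each piece has diameter at most $R$. Each node of $H$ lies in at least one and at most $M$ pieces.*
- *(b) Let $H'$ be a piece, and let $u\in H\setminus H'$ be an ancestor of a node of $H'$. Then $u$ lies in a piece with an earlier slot, and every net that contains $u$ and meets $H'$ is in $F$.*
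- *(c) The total weight of $F$ is at most $\frac{\ell^2}{R}\sum_e\mathrm{weight}(e)\,\mathrm{diam}(e)$, summed over all nets.*

### 5.3 Divide-and-conquer method

The first recursion finds the parallel structure.

**Lemma 5.3.** *From a solution of $\mathrm{LP}(C)$, we can compute in expected polynomial time a sequence of rounds. Each round is a nonempty family of pairs $X\subseteq Y\subseteq U$, called a target and its host. There are polynomially many pairs, and the following hold.*

- *(a) The targets cover $U$. Every non-source parent of a node in a host $Y$ lies in $Y$ or in a target of an earlier round.*
- *(b) Each host $Y$ comes with a node $c$ and a positive-probability event $\mathcal E$, determined by the label of $c$, such that $\Pr[\tau_v\ne\tau_c\mid\mathcal E]\le2\varepsilon$ for all $v\in Y$.*
- *(c) We have $\sum_Y\pi(Y)\lesssim PC$ and $\sum_{\text{rounds}}\big(L+\max_Y\pi(Y)\big)\lesssim C$.*

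The second recursion evaluates a host within the cache. A *job* is a sequence of steps on one processor that starts and ends with an empty cache.

**Lemma 5.4.** *For each host $Y$, we can construct in expected polynomial time a job that computes all of $Y$, saves the sinks in $Y$, and loads only values in $\mathrm{In}(Y)$. It has price at most $M^h\pi(Y)$ and uses cache at most $(12h\ell^2B^2+1)r$. If (4) holds, price $\pi(Y)$ and cache $r/(1-2\varepsilon)$ suffice.*

### 5.4 Forming the supersteps

The jobs do not yet save the values that later jobs load, and a short job may be asked for a large amount of data. We handle this by running several copies of it, each of which saves a share.

**Lemma 5.5.** *Consider rounds of jobs with $N\ge2$ steps in total. Suppose that each job uses cache at most $r'$ and loads only sources and nodes computed in earlier rounds, and that every sink is saved. In polynomial time, we can construct a valid schedule with cache size $r'+\varepsilon r$ and cost*
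$$O(\log N)\cdot\Big(\frac1P\sum_J\pi(J)+\sum_{\text{rounds}}\big(L+\max_J\pi(J)\big)\Big).$$

*Proof of Theorem 4.1.* Try $C=0,1,2,4,\dots$ until the LP is feasible. The value $\mathrm{TILE}$ is either zero or at least one, so Lemma 5.1 gives $C\le6\Delta B^3\cdot\mathrm{TILE}$.

Apply Lemmas 5.3, 5.4 and 5.5 in turn. The number of steps is polynomial in $n$. The resulting schedule has cost $\lesssim C$ and cache size $\lesssim r$, which proves part 1.

For part 2, include (4) and argue in the same way with $\mathrm{TILE}_\sigma$. The cache size is then $r/(1-2\varepsilon)+\varepsilon r\le(1+4\varepsilon)r$. ∎

## 6 Conclusion

On DAGs of bounded out-degree, an efficient holistic scheduler can match the best tiling within a subpolynomial factor, given subpolynomially larger caches and the freedom to recompute. The two-stage approach can still lose a polynomial factor on such DAGs, even with much larger caches.

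The main remaining question is whether the term $2grm$ in Corollary 4.2 can be removed. Our construction relies on jobs that start with an empty cache, since these can be copied to any processor. We also do not know whether polylogarithmic factors are possible, or whether the output can be made one-shot.

## A Proof details

### A.1 Proof of Lemma 4.3

Take $k$ chains $x_{i,0},\dots,x_{i,k}$. The sources $x_{i,0}$ have $\mu=0$, and the other chain nodes have $\omega=\mu=1$. For $t\ge1$, give $x_{i,t}$ an additional child $x'_{i,t}$ with $\omega=\mu=0$. Add a chain $y_1,\dots,y_k$ with $\omega=k$ and $\mu=0$, and all edges $(x'_{i,t},y_t)$.

We can compute the $x$-chains one at a time, together with their additional children, and then the $y$-chain. This is a single tile of cost $2k^2$ that fits for $r=2$.

With unlimited caches, one processor can compute layer $t$ of the $x$-chains while the other computes $y_{t-1}$. An optimal first-stage schedule therefore takes time at most $k(k+1)$. Since $y_t,\dots,y_k$ run sequentially, it starts $y_t$ at a time $\theta_t\le kt$.

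By time $\theta_t$, at most $2kt$ work has been done. Of this, $kt+k(t-1)$ was needed for the ancestors of $y_t$. Hence, for $t\le k-2$, at most $k/2$ chains have completed $x_{i,t+2}$, and at least $k/2$ chains complete a node during $(\theta_t,\theta_{t+2}]$. The first such node of each chain needs a parent of weight one that was computed before this interval.

The interval corresponds to one segment of each processor's compute sequence. In the second stage, the caches hold at most $k/4$ of these parents in total at the starts of the two segments, so at least $k/4$ loads occur within them. Summing over odd $t$ gives $\Omega(k^2)$ loads on two processors. ∎

### A.2 Proof of Lemma 5.1

Take an optimal tiling. The inputs and the outputs of a tile $T$ each weigh at most $r$, so
$$L+\pi(T)\le L+\omega(T)+\gamma\Delta\big(\mu(\mathrm{In}(T))+\mu(\mathrm{Out}(T))\big)\le3\Delta B^3\,\mathrm{cost}(T).$$
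The prices of all tiles therefore sum to at most $PC$. The values $L+\pi(T)$ sum to at most $C$ along any path of the quotient graph.

Give each tile a distinct name and the length $1+\lfloor n(L+\pi(T))/C\rfloor$, or length one if $C=0$. Start each tile as soon as all its predecessors have ended. All end times are then at most $2n$. Assign ranks by concatenating the tile orders along a topological order of the quotient graph.

This labeling is legal, and we give it probability one. Constraints (1) and (2) hold by construction.

For (3), let $T$ be the tile of $c$. The tail of an open edge is in $\mathrm{In}(T)$, or in $\mathrm{Out}(T)$, or in the cache just after the nodes of $T$ with rank at most $z$ have been computed. Each of these three sets weighs at most $r$.

For (4), suppose that $T$ is ordered by $\sigma$. If $T$ has no node at or after $y$, the left side is zero. Otherwise, all counted values are in the cache at the moment when the first such node has been computed. ∎

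### A.3 Proof of Lemma 5.2

We use the partition of Calinescu, Karloff and Rabani [3], as stated in [6, Theorem 6]. For any pseudometric on at most $n$ points and any $R>0$, one can efficiently sample a partition into clusters of diameter at most $R$, such that each set $A$ meets more than one cluster with probability at most $4\ln(2n)\,\mathrm{diam}(A)/R$. This is at most $\ell\,\mathrm{diam}(A)/(2R)$.

Sample $\ell$ such partitions independently, and let $F$ be the set of nets split by at least one of them. By Markov's inequality, (c) fails with probability at most $1/2$.

Let $\delta=R/(2\ell)$. Call $v$ *padded* in a cluster if the cluster contains every node within distance $\delta$ of $v$. In each partition, $v$ is padded with probability at least $1/2$. The probability that some node is never padded is therefore at most $n2^{-\ell}\le1/4$. We repeat the sampling until (c) holds and every node is padded somewhere.

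Define
$$\mathrm{slot}(v)=1+\lfloor(\varphi(v)-\min\varphi)/\delta\rfloor .$$
By (iii), this is at most $13B\ell$. For each cluster $Z$ and each slot $i$, let $Q$ be the set of nodes with slot $i$ that are padded in $Z$. If $Q\ne\emptyset$, create a piece with slot $i$, consisting of $Q$ and all ancestors of $Q$ that lie in $Z$.

Every node $v$ lies in a piece whose slot is $\mathrm{slot}(v)$. By (ii), each cluster produces at most $6\ell+1$ pieces. Each node lies in $\ell$ clusters, and $\ell(6\ell+1)\le M$. This proves (a).

For (b), let $H'$ arise from $Z$, $i$ and $Q$. Then $u\prec x$ for some $x\in Q$. Since $u\notin H'$, we have $u\notin Z$. Every net that contains $u$ and meets $H'$ is therefore split. Moreover, $d(u,x)>\delta$ because $x$ is padded. By (i), $\varphi(u)<\varphi(x)-\delta$, so $\mathrm{slot}(u)<i$. ∎

### A.4 Proof of Lemma 5.3

For labeled nodes $u,v$, let $\rho(u,v)=0$ if $\tau_u=\tau_v$, and otherwise let
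$$\rho(u,v)=\max(b_u,b_v)-\min(a_u,a_v).$$
We build a recursion tree of sets, with root $U$ at level $0$. Each set $H$ at level $j$ will satisfy
$$\mathbb E\min\{1,\rho(u,v)/s_j\}\le\eta_j:=3^jB^{-4}\qquad\text{for all }u,v\in H.\tag{5}$$
This holds at the root, because $\rho\le2n$ and $s_0\ge nB^5$.

Each set gets an arbitrary *center* $c\in H$. A set at level $j\ge1$ is a leaf if
$$\Pr[\,|\tau_c|\ge s_j\,]\ge j/h.\tag{6}$$
Every set at level $h$ is a leaf, since $s_h=1$.

**Splitting a non-leaf.** Write $s=s_j$, $\eta=\eta_j$ and $R=\eta s/B$. For a time $t$, let $\bar t$ be the point of $[a_c-s,a_c+s]$ nearest to $t$. Define $\bar\rho$ like $\rho$, with $\bar a,\bar b$ in place of $a,b$ in the formula. Set
$$d(u,v)=\mathbb E\,\bar\rho(u,v),\qquad\varphi(v)=\mathbb E[\bar a_v+\bar b_v].$$

The following facts hold for each legal labeling of the nodes involved and $c$.

- The function $\bar\rho$ is a pseudometric. For three different tile labels, the shortest interval covering the first and third lies in the union of the shortest intervals covering each of them with the second. The other cases are immediate.
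- We have $\bar\rho\le\min(\rho,2s)$.
- We have $|(\bar a_v+\bar b_v)-(\bar a_u+\bar b_u)|\le2\bar\rho(u,v)$.
- If $u\prec v$ and $\tau_u\ne\tau_v$, then $\bar b_u\le\bar a_v$. Hence $\bar\rho(u,v)=\bar b_v-\bar a_u\le(\bar a_v+\bar b_v)-(\bar a_u+\bar b_u)$.

Taking expectations shows that $d$ is a pseudometric and gives (i) and (ii). Together with (5), it also gives $|\varphi(u)-\varphi(v)|\le4s\eta=4BR$, and hence (iii).

Apply Lemma 5.2, using each edge $(u,v)$ inside $H$ as a net of weight $\gamma\mu(u)$. The pieces become the sets directly below $H$ in the tree.

To verify (5) for a piece, suppose that $\rho(c,u)<s$, $\rho(c,v)<s$ and $\tau_u\ne\tau_v$. One of $\tau_u,\tau_v$ differs from $\tau_c$, so the interval of $c$ lies in $[a_c-s,a_c+s]$. The intervals of $u$ and $v$ then lie there as well. Thus $\bar\rho(u,v)=\rho(u,v)$, except with probability at most $2\eta$. For $u,v$ in the same piece, this gives
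$$\mathbb E\min\{1,\rho(u,v)/s_{j+1}\}\le R/s_{j+1}+2\eta=3\eta .$$
Level $j$ has at most $nM^j$ sets, so the tree has polynomial size.

**Rounds.** The targets are the leaves. The *address* of a leaf is the sequence of slots on its path from the root. Leaves with the same address form a round, and the rounds are ordered lexicographically.

Let $u\in U\setminus X$ be an ancestor of a node in a leaf $X$. Consider the last set containing $u$ on the path from the root to $X$. By Lemma 5.2(b), $u$ lies in a piece of this set whose slot is earlier than that of the next set on the path. Some leaf below that piece contains $u$. We conclude:

(∗) Every non-source ancestor of $X$ outside $X$ lies in a target of an earlier round.

**A leaf resembles part of a tile.** Let $X$ be a leaf at level $j$ with center $c$, and let $c^\circ$ be the center of the set directly above it. Then
$$\Pr[\,|\tau_{c^\circ}|\ge s_{j-1}\,]\le(j-1)/h .$$
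For $j>1$ this is because (6) failed, and for $j=1$ the probability is zero.

If $|\tau_c|\ge s_{j-1}$, then either $\tau_c=\tau_{c^\circ}$ or $\rho(c,c^\circ)\ge s_{j-1}$. By (5) and (6), the event
$$\mathcal E=\{s_j\le|\tau_c|<s_{j-1}\}$$
thus has probability at least $1/h-\eta_{j-1}\ge1/(2h)$.

Define $f(v)=\Pr[\tau_v\ne\tau_c\mid\mathcal E]$ for all $v\in U$. On $\mathcal E$, the relation $\tau_v\ne\tau_c$ implies $\rho(c,v)\ge s_j$. Hence $f(v)\le2h\eta_j\le\varepsilon$ for all $v\in X$.

**Choosing the host.** Let $\lambda_j=s_{j-1}C/n$. Averaging (2) over the labels in $\mathcal E$ gives
$$L+\sum_vw(v)(1-f(v))+\sum_{(u,v)\in E_U}\gamma\mu(u)\max\{0,f(u)-f(v)\}\le\lambda_j .$$
Choose $\theta$ uniformly in $[\varepsilon,2\varepsilon]$, and let $Z=\{v\in U:f(v)\le\theta\}$. Then $X\subseteq Z$, and every node of $Z$ has $1-f(v)\ge\varepsilon$. An edge $(u,v)$ enters $Z$ with probability at most $\max\{0,f(u)-f(v)\}/\varepsilon$. The expected price of $Z$ is therefore at most $\lambda_j/\varepsilon$. Fix the cheapest of the at most $n$ possible sets $Z$.

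Let $Z'$ consist of $X$ and its ancestors in $Z$. Every edge entering $Z'$ also enters $Z$, so $\pi(Z')\le\pi(Z)$. Let the host $Y$ be the cheaper of $X$ and $Z'$. Then
$$\pi(Y)\le\min\{\pi(X),\lambda_j/\varepsilon\}\qquad\text{and}\qquad L\le\lambda_j.\tag{7}$$
Property (b) holds because $Y\subseteq Z$. Any parent of a node of $Y$ that lies outside $Y$ is an ancestor of $X$ outside $X$, so (a) follows from (∗).

**The sum over rounds.** There are at most $(13B\ell)^j$ addresses of length $j$. By (7),
$$\sum_{\text{rounds}}\big(L+\max_Y\pi(Y)\big)\le\sum_{j=1}^h(13B\ell)^j\cdot2B^3\cdot B^{h-j+1}\frac Cn\le2h(26\ell)^hB^9C .$$

**The total price.** Let $A=2\ell^2B^5$, and define
$$q(H)=\sum_{(u,v)\in E_U:\ u,v\in H}\gamma\mu(u)\Pr[\tau_u\ne\tau_v].$$
When $H$ is split, $d(u,v)\le2s\Pr[\tau_u\ne\tau_v]$. By Lemma 5.2(c), the weight of $F$ is therefore at most $(2s\ell^2/R)\,q(H)\le Aq(H)$.

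An edge entering a piece either enters $H$ or belongs to $F$, and each node is in at most $M$ pieces. Summing over the pieces $H'$ of $H$ gives
$$\sum_{H'}\pi(H')\le M\big(\pi(H)+Aq(H)\big),\qquad\sum_{H'}q(H')\le Mq(H).$$
For a set at level $j$, put $\Phi(H)=\pi(H)+(h-j)Aq(H)$. The two inequalities imply $\sum_{H'}\Phi(H')\le M\Phi(H)$. By (7) and (1),
$$\sum_Y\pi(Y)\le\sum_X\pi(X)\le M^h\Phi(U)\le M^hhA\cdot PC .$$
This completes (c). ∎

### A.5 Proof of Lemma 5.4

Let $c$ and $\mathcal E$ be as in Lemma 5.3(b). Throughout this proof, all probabilities are conditioned on $\mathcal E$.

Call a node $v$ *inside* if $\tau_v=\tau_c$. A node that is not inside is *early* if $a_v<a_c$, and *late* otherwise. Each node of $Y$ is inside with probability at least $1-2\varepsilon$. By legality, if $u\prec v$, then the status of $v$ is not before that of $u$ in the order early, inside, late.

**The recursion.** Let $\kappa_s(u,v)=\min\{1,|z_u-z_v|/s\}$ if both nodes are inside, and $\kappa_s(u,v)=1$ otherwise. We build a tree of depth $h$ with root $Y$, in which each set $H$ at level $j$ satisfies
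$$\mathbb E\,\kappa_{s_j}(u,v)\le3^j/B\qquad\text{for all }u,v\in H.\tag{8}$$
At the root, the left side is at most $4\varepsilon+n/s_0\le1/B$. Distinct nodes have $\kappa_1=1$, and $3^h/B<1$, so all sets at level $h$ are singletons.

To split a set $H$ at level $j<h$, write $s=s_j$, $\eta=3^j/B$ and $R=\eta s/B$. Pick any $c'\in H$. If $v$ is inside, let $t_v$ be the point of $[-s,s]$ nearest to $z_v-z_{c'}$. Let $t_v=-3s$ if $v$ is early, and $t_v=3s$ if it is late. Define
$$\bar\rho(u,v)=\begin{cases}|t_u-t_v|&\text{if both nodes are inside,}\\2s&\text{if exactly one is inside,}\\0&\text{if neither is inside.}\end{cases}$$
This is a pseudometric for each labeling. Set $d=\mathbb E\bar\rho$ and $\varphi(v)=\mathbb E\,t_v$. The triangle inequality for $d$ involves three nodes together with $c$ and $c'$, so it follows from the five-node distributions.

We check the conditions of Lemma 5.2.

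- If $u\prec v$, the order of statuses and ranks gives $\bar\rho(u,v)\le t_v-t_u$. This yields (i).
- We have $|t_u-t_v|\le2\bar\rho(u,v)$ unless neither node is inside. That case has probability at most $2\varepsilon$, and $|t_u-t_v|\le6s$ always holds. Thus $|\varphi(u)-\varphi(v)|\le2d(u,v)+12\varepsilon s$. Since $12\varepsilon s\le s/B^2\le R$, we obtain (ii).
- We always have $|t_u-t_v|\le6s\,\kappa_s(u,v)$. With (8), this yields (iii).

For each $u\in H$, create a net of weight $\mu(u)$, consisting of $u$ and its children in $H$. Apply Lemma 5.2.

If $\kappa_s(c',u)<1$ and $\kappa_s(c',v)<1$, then $u$ and $v$ are inside and $\bar\rho(u,v)=|z_u-z_v|$. By (8), this condition fails with probability at most $2\eta$. Within a piece we thus have
$$\mathbb E\,\kappa_{s/B}(u,v)\le RB/s+2\eta=3\eta,$$
which is (8) for the next level.

**Checkpoints.** Call $u$ a *checkpoint* of $H$ if its net is in $F$. For an edge $(u,v)$ inside $H$, the value $\bar\rho(u,v)$ equals the number of integers $z\in[z_{c'}-s,z_{c'}+s)$ for which the edge is open at $(\tau_c,z)$.

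Fix the labels of $c$ and $c'$, sum (3) over these $2s$ values of $z$, and then average over the labels. A maximum of sums is at most the sum of the maxima, so
$$\sum_{u\in H}\mu(u)\max_{v\in H:\ (u,v)\in E}d(u,v)\le6sr .$$
The diameter of the net of $u$ is at most twice the corresponding maximum. By Lemma 5.2(c), the checkpoints of $H$ weigh at most
$$\frac{\ell^2}{R}\cdot12sr\le12\ell^2B^2r .$$

**The job.** Traverse the tree depth first, visiting the pieces of each set in order of slots. Call the sets on the current path *active*. At a singleton $\{v\}$ on level $h$, load the parents of $v$ outside $Y$, compute $v$, and save it if it is a sink. Between these visits, keep a value in cache exactly as long as it is a checkpoint of some active set.

We must show that each parent $u\in Y$ of $v$ is in cache when $v$ is computed. Let $H$ be the last active set containing $u$, and let $H'\ni v$ be the next active set. By Lemma 5.2(b), $u$ lies in a piece of $H$ with an earlier slot, so it was computed during the current visit to $H$. The net of $u$ meets $H'$, so $u$ is also a checkpoint of $H$. It has therefore been kept.

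The cache holds checkpoints of at most $h$ sets, together with one node and its parents. This gives the cache bound. Each node is computed at most $M^h$ times, which gives the price bound.

**Prescribed order.** If (4) holds, we instead compute $Y$ once, in the order $\sigma$. We load the parents outside $Y$ separately for each use, and save the sinks. We keep a node of $Y$ until its last child in $Y$ has been computed. The price is $\pi(Y)$.

When $y$ is computed, the cache contains only $y$ and nodes $u<_\sigma y$ that have a child $v\in Y$ with $v\ge_\sigma y$. Average (4) over $\mathcal E$. Each cached value contributes at least $1-2\varepsilon$ times its weight to the left side. Their total weight is thus at most $r/(1-2\varepsilon)$. ∎

### A.6 Proof of Lemma 5.5

**Adding the saves.** For each non-source $u$ that some job loads, fix a job $J(u)$ that computes $u$ in the earliest possible round. All jobs that load $u$ belong to later rounds. Call $u$ *light* if $\gamma\mu(u)\le\pi(J(u))$, and *heavy* otherwise.

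Consider a job $J$ and the light values assigned to it. Pack them greedily into groups whose saving price is at most $2\pi(J)$, with all groups but one exceeding $\pi(J)$. Replace $J$ by one copy per group, keeping at least one copy. Each copy saves the values of its group when it first computes them. A copy has price at most $3\pi(J)$. Together, the copies have price at most $\pi(J)$ plus twice the saving price of these values.

Before each round, insert an auxiliary round. For each heavy $u$ that is first loaded in the original round, the auxiliary round contains a copy of $J(u)$ that saves $u$. Its price is at most $2\gamma\mu(u)$, and hence at most twice the price of a job in the original round.

By induction over the rounds, every loaded non-source value has been saved in an earlier round. In particular, an auxiliary copy can load its inputs, because they were already in slow memory when $J(u)$ first ran.

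Each of the values $u$ is loaded by some original job, so $\sum_u\gamma\mu(u)\le\sum_J\pi(J)$. The total price therefore grows by a factor of at most $3$. The sum of $L+\max_J\pi(J)$ over the rounds grows by a factor of at most $5$. The new number of steps is $N'=O(N^2)$.

**Assigning processors.** In each round, assign the jobs one at a time to a least-loaded processor. Each processor receives a sequence of price at most
$$\Theta=\frac1P\sum_J\pi(J)+\max_J\pi(J),$$
where $J$ ranges over this round. The sequences are independent, since all values they load are already in slow memory. It remains to execute one round at cost $O((\Theta+L)\log N)$.

**Blocks.** Cut each sequence greedily into blocks. A block is either a single I/O step of volume above $\varepsilon r$, or a maximal run of steps with total I/O volume at most $\varepsilon r$. Any two consecutive blocks have total volume above $\varepsilon r$, and hence total price at least $L$. Define the *duration* of a block as its price plus $L$. The durations on one processor then sum to at most $\Theta'=3\Theta+L$.

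We execute a block in two supersteps. The first performs all its loads. The second performs its compute and delete steps, but keeps every value that the block loads or saves. It then performs the saves and deletes the surplus values. This needs at most $\varepsilon r$ extra cache, and none for a block with a single step.

Blocks on different processors can share these two supersteps. The cost is then at most three times their largest duration.

**Aligning the blocks.** Lay out each processor's blocks consecutively in $[0,\Theta']$, according to their durations. We process an interval $I$, starting with $I=[0,\Theta']$, as follows:

1. Recursively process the left half, with the blocks that end at or before the midpoint.
2. Execute together the blocks that contain the midpoint in their interior. There is at most one per processor, so this costs at most $3|I|$.
3. Recursively process the right half, with the remaining blocks.

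This preserves the order on each processor, and each level of the recursion costs at most $3\Theta'$.

After $\lceil\log_2N'\rceil$ levels, each remaining block has duration at most $\Theta'/N'$. We execute these blocks one at a time, in their original order on each processor, at a total cost of at most $3\Theta'$. The round thus costs $O((\Theta+L)\log N)$. Summing over the rounds proves the lemma. ∎
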